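# Sharp Exponents for the Length of Functional Expressions That Witness Bisimulation Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a functional expression must be, in the worst case, to witness that two states of an $n$-state Markov decision process are at bisimulation distance at least $\varepsilon$. Length means the size of the syntax tree, without sharing. Fix a discount factor $c\in(0,1)$ and put $k=\log(1/\varepsilon)/\log(1/c)$. We assume that $k/\log^* n\to\infty$ and $k=n^{o(1)}$, as happens for $\varepsilon=1/n$. The length needed to separate the two states by $\varepsilon/2$ is then $n^{(2+o(1))k}$. The length needed to separate them by $\varepsilon^C$ is $n^{(1+o(1))k}$, for every constant $C$ above a threshold that depends only on $c$. Both lower bounds hold for Markov chains, even if every nonexpansive connective is added to the grammar. The second upper bound comes from a weighted lattice interpolation theorem whose cost is nearly linear, rather than quadratic, in the number of states.

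## 1 Introduction

Bisimulation metrics refine the probabilistic bisimilarity of Larsen and Skou [1] by measuring how far two states are from being equivalent. Desharnais et al. [2] defined such a distance as the largest gap that a formula of a real-valued modal logic can open between the states. Van Breugel and Worrell [3] related the logic to a fixed-point construction based on the Kantorovich metric, and that construction was carried over to Markov decision processes (MDPs) in [4].

Ferns, Precup and Knight [5] supplied the matching logic for MDPs, a family $\mathcal F_c$ of functional expressions. They proposed estimating the metric by sampling expressions, preferably from a small subfamily. They also suggested that extra operators, such as Bellman operators, might speed up convergence. The obvious small subfamily consists of the short expressions, so it is natural to ask how much of the metric these can see.

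The usual completeness proof gives an upper bound. A distance $\varepsilon$ is visible at modal depth about $k=\log(1/\varepsilon)/\log(1/c)$. At each level, the proof rebuilds a Lipschitz function as a maximum of minima, with one subexpression for each pair of states. On $n$ states this gives length $n^{(2+o(1))k}$. The explicit constructions for labelled Markov chains in [6, 7] also recurse over pairs. With shared subexpressions, such witnesses have polynomial size. We are concerned with the expression as the grammar generates it, that is, as a tree.

Fix $c$, and suppose that $k/\log^* n\to\infty$ and $k=n^{o(1)}$. We prove the following for states at distance at least $\varepsilon$.

1. A gap of $\varepsilon/2$, or even of $\varepsilon^{1+o(1)}$, can require length $n^{(2-o(1))k}$. The usual construction therefore has the optimal exponent for accurate witnesses.
2. A gap of $\eta$ can require length $\eta^2n^{(1-o(1))k}$. In particular, expressions of polynomial length can shrink a distance of $1/n$ to $n^{-\Omega(\log n)}$.
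3. A gap of $\varepsilon^C$ is always achievable in length $n^{(1+o(1))k}$, for any constant $C>1+400/\log_2(1/c)$ and any number of actions. This is about the square root of the usual length, and it matches the second bound.

The lower bounds use one action and rewards in $\{0,1\}$. They allow the expression to depend on the model and to use arbitrary nonexpansive connectives.

Section 2 fixes notation and recalls the usual construction. Section 3 builds the two families of hard chains. Section 4 constructs the shorter witnesses and assembles the bounds in Theorem 7. Section 5 discusses earlier work and open questions.

## 2 Background

Here we collect the facts about bisimulation metrics and their logic that we need. All state spaces are finite, and $c\in(0,1)$ is fixed. We write $\log^*$ for the iterated logarithm and $\mathrm{TV}$ for total variation distance.

We use Hoeffding's inequality [8] in the following form. The mean of $b$ independent random variables, each confined to an interval of length $R$, exceeds its expectation by $\alpha$ or more with probability at most $\exp(-2b\alpha^2/R^2)$. The same bound holds for the lower tail.

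### 2.1 Bisimulation Metrics

**Definition 1.** An *MDP* consists of finite nonempty sets $S$ of states and $A$ of actions, together with a stochastic matrix $P_a$ on $S$ and a reward function $r_a:S\to[0,1]$ for each $a\in A$. A *Markov chain* is an MDP with one action.

We write $P_a(x)$ for the row of $x$, and $P_ag$ for the function $x\mapsto P_a(x)(g)$. For a pseudometric $d$, the Kantorovich distance $\mathfrak K(d)(\mu,\nu)$ is the maximum of $\mu(g)-\nu(g)$ over all $g$ that are 1-Lipschitz for $d$. By duality it is also the least expected value of $d$ under a coupling of $\mu$ and $\nu$. Put

$$F_c(d)(x,y)=\max_{a\in A}\Big((1-c)|r_a(x)-r_a(y)|+c\,\mathfrak K(d)(P_a(x),P_a(y))\Big).$$

Let $\rho_0=0$ and $\rho_j=F_c(\rho_{j-1})$. The next result is standard; see [4].

**Theorem 1.** *The map $F_c$ has a unique fixed point $\rho$, the bisimulation metric. It satisfies $\rho\le1$ and $0\le\rho-\rho_j\le c^j$.*

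Let $\mathrm{Lip}_j$ be the set of functions $S\to[0,1]$ that are 1-Lipschitz for $\rho_j$. Since $\rho_j\le1$, the maximum defining $\mathfrak K(\rho_j)$ is attained in $\mathrm{Lip}_j$.

Suppose that, in a Markov chain, the successors of $x$ and $y$ lie in disjoint groups of states, and that states in different groups are at distance at least $\delta$. Let $\pi_x,\pi_y$ be the distributions of the group of the successor. The coupling formula gives

$$\rho(x,y)\ge c\,\delta\,\mathrm{TV}(\pi_x,\pi_y).\tag{1}$$

### 2.2 Functional Expressions

**Definition 2.** The family $\mathcal F_c$ is generated by

$$f::=\mathbf 0\mid \mathbf 1-f\mid\langle a\rangle f\mid\max(f,f)\mid f\oplus q\qquad(a\in A,\ q\in\mathbb Q\cap[0,1]).$$

Expressions denote functions $S\to[0,1]$, where $f\oplus q=\min(f+q,1)$ and

$$\langle a\rangle f=(1-c)r_a+cP_af.$$

The *length* $|f|$ is the number of nodes in the syntax tree. Each application of a grammar rule is one node.

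The factor $1-c$ is missing from the display in Definition 15 of [5], but it is used in the proof of Theorem 10 there. For finite MDPs that theorem gives the following.

**Theorem 2.** $\rho(x,y)=\sup_{f\in\mathcal F_c}|f(x)-f(y)|$.

Our lower bounds apply to a larger language.

**Definition 3.** *Extended expressions* are generated by $f::=\langle a\rangle f\mid\theta(f_1,\dots,f_m)$. Here $m\ge0$, and $\theta:[0,1]^m\to[0,1]$ is any map that is 1-Lipschitz for the maximum norm. We write $\#f$ for the number of occurrences of modalities in $f$.

Every $f\in\mathcal F_c$ is an extended expression, and $\#f\le|f|$. Extended expressions also allow convex combinations and the Bellman operators $f\mapsto\max_a\langle a\rangle((\gamma/c)f)$, for $\gamma\le c$, of Remark 3 in [5].

### 2.3 Witnesses

**Definition 4.** For $0<\eta<\varepsilon<1$, let $\Lambda_c(n,\varepsilon,\eta)$ be the least $L$ with the following property. In every MDP with at most $n$ states, every pair with $\rho(x,y)\ge\varepsilon$ admits some $f\in\mathcal F_c$ with $|f|\le L$ and $|f(x)-f(y)|\ge\eta$.

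We recall the usual construction [3, 5, 6], keeping track of length. A *lattice formula* is a binary tree with $\max$ or $\min$ at each inner node and a real function on $S$ at each leaf. Its value changes by at most $e$ if each leaf changes by at most $e$. We write $[G]=\min(1,\max(0,G))$.

**Lemma 1.** *Let $G$ be a lattice formula with leaves $q_i\pm f_i$, where $q_i\in\mathbb R$ and $f_i\in\mathcal F_c$. Then $[G]$ is a uniform limit of expressions of length at most $\sum_i(|f_i|+8)$.*

*Proof.* Truncation commutes with $\max$ and $\min$, so it can be moved to the leaves. We may round the $q_i$ to rationals. The function $[q+f]$ is $f\oplus\min(q,1)$ if $q\ge0$, and $\mathbf 1-((\mathbf 1-f)\oplus\min(-q,1))$ otherwise. Also $q-f=(q-1)+(\mathbf 1-f)$. So a leaf needs at most four extra nodes. An inner node needs at most four, because $\min(f,g)=\mathbf 1-\max(\mathbf 1-f,\mathbf 1-g)$. ∎

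**Lemma 2.** *Let $g:S\to\mathbb R$. Suppose that for all $u,v\in S$ we have a function $\phi_{uv}$ with $|\phi_{uv}(u)-\phi_{uv}(v)|\ge|g(u)-g(v)|$. Then, for suitable signs,*

$$g=\max_u\min_v\big(g(u)\pm(\phi_{uv}-\phi_{uv}(u))\big).$$

*Proof.* The leaf indexed by $(u,v)$ equals $g(u)$ at $u$. Choose its sign so that it is at most $g(v)$ at $v$. The minimum indexed by $u$ is then at most $g$ everywhere and equals $g$ at $u$. ∎

**Proposition 1.** *On $n$ states, every $g\in\mathrm{Lip}_j$ is a uniform limit of expressions of length at most $2(10n^2)^j$.*

*Proof.* For $j=0$ the function is constant, and we use $\mathbf 0\oplus q$. Let $j\ge1$. For each pair $u,v$ there are $a\in A$ and $g'\in\mathrm{Lip}_{j-1}$ such that $(1-c)r_a+cP_ag'$ has gap $\rho_j(u,v)$ between $u$ and $v$. Indeed, take an optimal action and an optimal Kantorovich function $g'$, and replace $g'$ by $1-g'$ if the two differences have opposite signs. Now apply Lemma 2, the induction hypothesis and Lemma 1, noting that $|\langle a\rangle f'|+8\le10|f'|$. ∎

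## 3 Chains Without Short Witnesses

This section constructs two families of Markov chains. The first forces an expression to branch almost $n$ ways at each level unless its gap is tiny. The second forces almost $n^2$ branches when the gap must be close to the distance.

### 3.1 Layered Chains

Both constructions start from many well-separated states.

**Lemma 3.** *There is an absolute constant $K$ such that the following holds with $\delta(m)=(c/4)^{K(1+\log^*m)}$. For every $m\ge2$, some Markov chain with rewards in $\{0,1\}$ and at most $3m$ states contains $m$ states at pairwise distance at least $\delta(m)$.*

*Proof.* Take two absorbing states with rewards $0$ and $1$. They are at distance $1$. All further states have reward $0$. If $m\le200$, let the $i$th new state move to the rewarding state with probability $i/200$, and to the other absorbing state otherwise. By (1), the new states are at pairwise distance at least $c/200$.

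If $m>200$, let $b=\lceil8\ln m\rceil$, so that $2b\le m/2$. Recursively build $2b$ separated states, indexed by $\{1,\dots,b\}\times\{0,1\}$. By Hoeffding's inequality, a Hamming ball of radius $b/4$ contains at most an $e^{-b/8}$ fraction of $\{0,1\}^b$. We can therefore choose greedily $m$ words at pairwise Hamming distance at least $b/4$. For each chosen word $w$, add a state that moves to $(i,w_i)$ with $i$ uniform. By (1), the separation is multiplied by at least $c/4$.

The recursion has $O(\log^*m)$ steps and uses at most $2m+2$ states. ∎

A *layered chain* of width $m$ and height $\ell$ has disjoint layers $S_0,\dots,S_\ell$ of $m$ states each. The layer $S_0$ consists of the separated states of Lemma 3, and the rest of that chain is attached below it. For $j\ge1$, the states of $S_j$ have reward $0$ and move into $S_{j-1}$. There are at most $(\ell+3)m$ states in all.

Let $f$ be an extended expression, and let $\langle a\rangle f_1,\dots,\langle a\rangle f_s$ be its outermost modal occurrences. We call the $f_i$ the *children* of $f$. The value of $f$ is a nonexpansive function of these occurrences. Hence, for $u,v\in S_j$ with $j\ge1$, and for $p\ge1$,

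$$|f(u)-f(v)|^p\le c^p\sum_i|Pf_i(u)-Pf_i(v)|^p.\tag{2}$$

**Lemma 4.** *Let $E_0,\dots,E_\ell$ assign nonnegative numbers to extended expressions. Suppose that $E_0\le1$, and that $E_j(f)\le\lambda\sum_iE_{j-1}(f_i)$ for $j\ge1$, where the sum runs over the children of $f$. Then $E_j(f)\le\lambda^j\,\#f$ for $j\ge1$.*

*Proof.* By hypothesis or by induction, $E_{j-1}(f_i)\le\lambda^{j-1}(1+\#f_i)$. Moreover $\sum_i(1+\#f_i)=\#f$. ∎

### 3.2 What Can a Short Expression See?

The rows of a stochastic matrix can be nearly disjoint while the matrix contracts variance by a factor comparable to its dimension. The first property preserves the bisimulation metric. The second flattens short expressions.

**Theorem 3.** *Let $q$ be a prime, $d\ge2$, $\ell\ge1$ and $m=(q^{d+1}-1)/(q-1)$. There is a layered chain of width $m$ and height $\ell$ with states $x,y$ such that*

$$\rho(x,y)\ge\delta(m)\big(c(1-1/q)\big)^\ell,$$

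*while every extended expression satisfies*

$$|f(x)-f(y)|^2\le m\Big(\frac{c^2(q+1)}{m}\Big)^{\ell}\#f.$$

*Proof.* Identify each layer with the projective space of dimension $d$ over $\mathbb F_q$. A point $u$ moves to a uniform point of the hyperplane $u^\perp=\{v:u\cdot v=0\}$ in the layer below. A hyperplane has $h=(q^d-1)/(q-1)\ge m/(q+1)$ points, and two distinct hyperplanes share $h'=(h-1)/q$ points. Distinct rows are thus at total variation distance $1-h'/h\ge1-1/q$. Iterating (1) gives the distance bound for any distinct $x,y\in S_\ell$.

The incidence matrix $M$ is symmetric, and $M^2=(h-h')I+h'\mathbf 1\mathbf 1^{\mathsf T}$. So $M/h$ preserves means and multiplies variances by at most $1/h$. Put

$$E_j(f)=m^{-2}\sum_{u,v\in S_j}|f(u)-f(v)|^2,$$

which is twice the variance of $f$ on $S_j$. By (2), Lemma 4 applies with $\lambda=c^2/h$. Finally, if $\bar f$ is the mean of $f$ on $S_\ell$, then

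$$|f(x)-f(y)|^2\le2(f(x)-\bar f)^2+2(f(y)-\bar f)^2\le mE_\ell(f).\qquad∎$$

### 3.3 Accurate Witnesses: One Child for Each Pair

To double the exponent, we arrange that a child can be nearly optimal for only one of the pairs that its parent has to separate.

**Theorem 4.** *Let $0<\kappa\le1/2$ and $\ell\ge1$, and let $m$ be sufficiently large. Put*

$$\alpha=\frac1{\ln m},\quad b=\lceil\ln^4m\rceil,\quad p=\frac{54\ln m}{\kappa},\quad \tau_-=1-\frac{5\kappa}9-3\kappa\alpha,\quad\tau_+=1-\frac{5\kappa}9+\kappa\alpha.$$

*There is a layered chain of width $2bm$ and height $\ell$ with states $x,y$ such that*

$$\rho(x,y)\ge\delta(2bm)(c\tau_-)^\ell,$$

*while every extended expression satisfies*

$$|f(x)-f(y)|^p\le m^2\Big(\frac{2(c\tau_+)^p}{m^2}\Big)^{\ell}\#f.$$

Each layer will be a copy of a set $W$ divided into $2b$ groups of size $m$. The groups are named $(i,+)$ and $(i,-)$ for $1\le i\le b$. On $\mathbb R^b$ we use $\|z\|=b^{-1}\sum_i|z_i|$ and $z\cdot z'=b^{-1}\sum_iz_iz_i'$.

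**Lemma 5.** *There are vectors $z(u)\in\{0,\frac12,1\}^b$, for $u\in W$, whose differences $z_{uv}=z(u)-z(v)$ have the following properties.*

1. *If $u\ne v$, then $\big|\|z_{uv}\|-\frac49\big|\le\alpha$.*
2. *If $\Gamma,\Gamma'$ are different groups and $(u,v),(u',v')$ are different pairs in $\Gamma\times\Gamma'$, then $\|z_{uv}\pm z_{u'v'}\|\le\frac{22}{27}+\alpha$ for both signs.*

*Proof.* Choose all coordinates independently and uniformly. For independent uniform $U,U',V,V'\in\{0,\frac12,1\}$ we have

$$\mathbb E|U-V|=\tfrac49,\qquad\mathbb E|2U-V-V'|=\tfrac13\big(1+\tfrac49+1\big)=\tfrac{22}{27}.$$

The variable $U+U'-V-V'$ is the average of $2U-V-V'$ and $2U'-V-V'$, so its expected absolute value is at most $\frac{22}{27}$. Up to sign, each coordinate of $z_{uv}\pm z_{u'v'}$ is distributed as $U-V$, as $2U-V-V'$, or as $U+U'-V-V'$.

By Hoeffding's inequality, each requirement fails with probability at most $2e^{-b\alpha^2/2}\le2e^{-(\ln m)^2/2}$. There are at most $3(2bm)^4$ requirements. For large $m$, they all hold with positive probability. ∎

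*Proof (Theorem 4).* Define a distribution on groups by $\xi_u(i,+)=z_i(u)/b$ and $\xi_u(i,-)=(1-z_i(u))/b$. A state $u$ in the group $\Gamma$ picks a group according to

$$\pi_u=(1-\kappa)\mathbf 1_\Gamma+\kappa\xi_u,$$

where $\mathbf 1_\Gamma$ is the point mass at $\Gamma$. It then moves to a uniform state of that group in the layer below.

*The distance.* Let $u\in\Gamma$ and $v\in\Gamma'\ne\Gamma$. We have $\mathrm{TV}(\xi_u,\xi_v)=\|z_{uv}\|$, and each entry of $\xi_u-\xi_v$ has absolute value at most $1/b\le\alpha$. Cancellation with the point masses can occur only at $\Gamma$ and $\Gamma'$. Therefore

$$\mathrm{TV}(\pi_u,\pi_v)\ge1-\kappa+\kappa\|z_{uv}\|-2\kappa/b\ge\tau_-.$$

Iterating (1) gives the distance bound for any $x,y$ in different groups of $S_\ell$.

*The gap.* Put

$$E_j(f)=\max_{\Gamma\ne\Gamma'}\ m^{-2}\sum_{u\in\Gamma,\,v\in\Gamma'}|f(u)-f(v)|^p,$$

where $\Gamma,\Gamma'$ range over the groups of $S_j$. Let $g$ be a child of $f$, let $\bar g(\Gamma)$ be its mean on the group $\Gamma$ of $S_{j-1}$, and let $e=E_{j-1}(g)^{1/p}$. By Jensen's inequality, any two of these means differ by at most $e$. So there is $w\in[-1,1]^b$ with $\bar g(i,+)-\bar g(i,-)=ew_i$.

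Fix different groups $\Gamma,\Gamma'$ of $S_j$. For $(u,v)\in\Gamma\times\Gamma'$,

$$|Pg(u)-Pg(v)|\le e\big(1-\kappa+\kappa|z_{uv}\cdot w|\big).$$

By the first part of Lemma 5, this is at most $e\tau_+$. By the second part, at most one pair has $|z_{uv}\cdot w|>\frac{11}{27}+\frac\alpha2$. For every other pair the bound is at most $e(\tau_+-\kappa/27)\le e\tau_+(1-\kappa/27)$, since $\tau_+\le1$. Our choice of $p$ gives $(1-\kappa/27)^p\le m^{-2}$. Hence

$$\sum_{u\in\Gamma,\,v\in\Gamma'}|Pg(u)-Pg(v)|^p\le2\tau_+^pE_{j-1}(g).$$

By (2), Lemma 4 applies with $\lambda=2(c\tau_+)^p/m^2$. To finish, note that $|f(x)-f(y)|^p\le m^2E_\ell(f)$. ∎

## 4 Lattice Interpolation Revisited

We now show that the branching in Theorem 3 can be attained in every MDP, up to lower-order factors, if we give up a constant factor of the gap at each level. We have not optimized the constants.

**Theorem 5.** *There is a constant $K_c$, depending only on $c$, with the following property. For every MDP with $n\ge2$ states, all states $x,y$ and every integer $\ell\ge1$, some $f\in\mathcal F_c$ satisfies*

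$$|f|\le(K_c\,\ell\,n\ln n)^{\ell+3}\qquad\text{and}\qquad|f(x)-f(y)|\ge2^{-400\ell}\big(\rho(x,y)-2c^\ell\big).$$

The idea is to represent a small multiple $tg$ of a Lipschitz function $g$. Its children may then be represented at larger scales, which makes them steeper and lets one child separate many pairs. Different children receive different scales, and we control a moment of these scales. We first separate two sets, then interpolate a function, and finally choose the moment at each node so that no scale exceeds $1$.

### 4.1 Separating Two Sets

In this subsection and the next, $S$ is a set of $n$ points with a pseudometric $d$. We are also given a collection of *tests*. A test is a pair $(\psi,\phi)$ of real functions on $S$ in which $\psi$ is 1-Lipschitz for $d$. In the application, $\phi$ will be the part of a modality that can be rescaled, and $\psi$ will be the reward, which cannot.

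**Definition 5.** A *term* is a lattice formula with two kinds of leaves.

1. A *free leaf* is any function that is 1-Lipschitz for $d$. It has weight $1$.
2. A *test leaf* is $q\pm(\psi+s\phi)$, where $(\psi,\phi)$ is a test, $q\in\mathbb R$ and $s\ge1$. It has weight $s$.

The *$p$-cost* of a term is the sum of the $p$th powers of the weights of its leaves, counted with multiplicity.

If $G$ is a term, then $q+G$ and $q-G$ can be written as terms with the same weights.

**Lemma 6.** *Let $p\ge1$, and let $X,Y\subseteq S$ with $m=|X\cup Y|\ge1$. Suppose that every $(u,v)\in X\times Y$ has $d(u,v)\ge1$, or has $|\phi(u)-\phi(v)|\ge1$ for some test. Then some term of $p$-cost at most $2^{36p}m(1+\ln m)$ is at least $1$ on $X$ and at most $0$ on $Y$.*

*Proof.* Say that a term *serves* a set $V\subseteq X\cup Y$ if it is at least $1$ on $X\cap V$ and at most $0$ on $Y\cap V$. We describe a recursive procedure that builds a term serving a given nonempty $V$. Write $\zeta(V)=|V|^{1/(3p)}$. For a finite set $\Phi$ of tests, write

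$$d_\Phi(u,v)=\max_{(\psi,\phi)\in\Phi}|\phi(u)-\phi(v)|,\qquad d_\emptyset=0.$$

*Step 1: common tests.* Start with $\Phi=\emptyset$, and call a pair in $V\times V$ *open* if its $d_\Phi$-distance is at most $1/2$. As long as some test has $|\phi(u)-\phi(v)|>1/2$ on at least $64^{-p}|V|^2$ open pairs, add it to $\Phi$. Those pairs cease to be open, so we end with $|\Phi|\le64^p$.

*Step 2: removing pieces.* Start with $R=V$. Repeat the following as long as $R$ contains points $u\in X$ and $v\in Y$ with $d(u,v)<1$ and $d_\Phi(u,v)\le1/10$.

Choose a test $(\psi_*,\phi_*)$ with $|\phi_*(u)-\phi_*(v)|\ge1$. For this iteration only, put $\Phi'=\Phi\cup\{(\psi_*,\phi_*)\}$. Consider the closed $d_{\Phi'}$-balls in $V$ of radius $1/5$ about $u$ and about $v$. Every pair in their product is open, and $\phi_*$ differs by at least $3/5$ across it. Since Step 1 has ended, one of the balls has fewer than $8^{-p}|V|$ points. Let $w\in\{u,v\}$ be its centre.

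For integers $i\ge0$ put

$$\beta_i=\frac{i}{5(i+1)},\qquad s_i=10(i+2)^3,\qquad B_i=\{x\in V: d(w,x)\le i,\ d_{\Phi'}(w,x)\le\beta_i\}.$$

The sets $B_i$ increase, contain $w$, and lie in the small ball. Let $\chi_i$ be the minimum of the free leaf $i+1-d(w,\cdot)$ and the $2|\Phi'|$ test leaves

$$s_i\beta_i+i+1\pm\big((\psi+s_i\phi)-(\psi+s_i\phi)(w)\big),\qquad(\psi,\phi)\in\Phi'.$$

We claim that

$$\chi_i\ge1\text{ on }B_i,\qquad\chi_i\le0\text{ on }V\setminus B_{i+1}.\tag{3}$$

On $B_i$ the free leaf is at least $1$, and the bracket has absolute value at most $i+s_i\beta_i$. This proves the first claim. Now let $x\in V\setminus B_{i+1}$. If $d(w,x)>i+1$, the free leaf is negative at $x$. Otherwise $|\phi(x)-\phi(w)|>\beta_{i+1}$ for some test in $\Phi'$. One of its two leaves is then at most

$$2(i+1)-s_i(\beta_{i+1}-\beta_i)=2(i+1)-\frac{2(i+2)^2}{i+1}<0.$$

This proves (3).

Let $i\ge0$ be the least integer with $\zeta(B_{2i+2}\cap R)\le\zeta(B_{2i}\cap R)+1$. It exists because $R$ is finite. Define the *core* $C=B_{2i}\cap R$ and its enlargement $H=B_{2i+2}\cap R$. Since $w\in B_0\cap R$, the minimality of $i$ and the size of the small ball give

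$$\zeta(C)\ge i+1,\qquad\zeta(H)\le\zeta(C)+1,\qquad\zeta(H)<\zeta(V)/2.\tag{4}$$

Call the procedure on $H$ to obtain a term $G_H$ serving $H$. If $G'$ serves $R\setminus C$, then

$$\max\big(\min(G_H,\chi_{2i+1}),\ \min(G',1-\chi_{2i})\big)$$

serves $R$. To see this, use (3). At a point of $X\cap R$, the first minimum is at least $1$ if the point lies in $B_{2i+1}$, and the second is at least $1$ otherwise. At a point of $Y\cap R$, the first minimum is at most $0$ whether or not the point lies in $H$. The second is at most $0$ whether or not it lies in $C$. We obtain $G'$ by continuing the loop with $R\setminus C$ in place of $R$.

The terms $\chi_{2i}$ and $\chi_{2i+1}$ have at most $4|\Phi|+6\le5\cdot64^p$ leaves together. By (4), each weight is at most $10(2i+3)^3\le270\,\zeta(C)^3=270\,|C|^{1/p}$. Their total $p$-cost is therefore at most $2^{17p}|C|$.

*Step 3: the remainder.* When the loop stops, take the maximum, over $u\in X\cap R$, of the minimum of $1-d(u,\cdot)$ and the leaves

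$$1\pm\big((\psi+20\phi)-(\psi+20\phi)(u)\big),\qquad(\psi,\phi)\in\Phi.$$

The minimum indexed by $u$ equals $1$ at $u$. A point $v\in Y\cap R$ has $d(u,v)\ge1$, or else has $d(u,v)<1$ and $d_\Phi(u,v)>1/10$. In either case that minimum is at most $0$ at $v$. So this term serves $R$, and its $p$-cost is at most $2^{17p}|R|$. If $X\cap R$ is empty, use the free leaf $0$ instead.

*Step 4: the total cost.* The cores and the remainder are disjoint. Apart from its recursive calls, the call on $V$ thus contributes at most $2^{17p}|V|+1\le2^{18p}|V|$.

The sets $H$ may overlap. To bound their total size, put

$$\omega(V)=|V|\exp\big(-12p/\zeta(V)\big).$$

By (4) we have $\zeta(H)\le2\zeta(C)$, and

$$|H|/|C|\le(1+1/\zeta(C))^{3p}\le\exp\big(6p/\zeta(H)\big).$$

Using the last part of (4), we obtain

$$\omega(H)\le|C|\exp\big(-6p/\zeta(H)\big)\le|C|\exp\big(-12p/\zeta(V)\big).$$

Summing over the disjoint cores gives $\sum_H\omega(H)\le\omega(V)$. So the values of $\omega$ at any one depth of the recursion sum to at most $m$. Since $|V|\le e^{12p}\omega(V)$, the sizes at that depth sum to at most $e^{12p}m\le2^{18p}m$. Sizes fall by a factor of at least $8$ with each call, so there are at most $1+\ln m$ depths. The bound follows. ∎

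*Remark 1.* Unbounded weights are necessary for nearly linear size, by the girth obstruction familiar from spanners [9]. There are bipartite graphs on $m$ vertices with girth at least $\gamma$ and $m^{1+\Omega(1/\gamma)}$ edges. Let $X,Y$ be the two sides, and take $d=0$ and $\psi=0$. For each $(u,v)\in X\times Y$, deleting at most one edge makes the graph distance from $u$ to $v$ at least $\gamma/2$. Use the test $\min(1,2\,\mathrm{dist}(u,\cdot)/\gamma)$ in the resulting graph. A leaf of weight below $\gamma/2$ then changes by $1$ or more across at most one edge. If all weights are this small, a separating term needs a leaf for every edge.

### 4.2 From Sets to Functions

**Theorem 6.** *Let $h:S\to[0,1)$. Suppose that, for all $u,v\in S$, the number $4|h(u)-h(v)|$ is at most $d(u,v)$, or is at most $|\phi(u)-\phi(v)|$ for some test. Then, for every $p\ge1$ and every integer $J\ge1$, there is a term $G$ with $h\le G\le h+2^{1-J}$ and $p$-cost at most*

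$$2^{36p}N_0,\qquad\text{where }N_0=4n(J+1)(1+\ln n).$$

*Proof.* Consider the dyadic intervals $I=[\alpha,\alpha+\lambda)\subseteq[0,1)$ of length $\lambda\ge2^{-J}$ that contain a value of $h$. Put

$$X_I=h^{-1}(I),\qquad Y_I=h^{-1}\big([\alpha-3\lambda,\alpha-\lambda)\big).$$

Across every pair in $X_I\times Y_I$, the function $h$ differs by more than $\lambda$. So Lemma 6 applies after we divide $d$ and both components of every test by $4\lambda$. Multiply the resulting term by $4\lambda$ and add $\alpha-3\lambda$. This gives a term $T_I$ for the original data, with the same weights, such that

$$T_I\ge\alpha+\lambda\ge h\text{ on }X_I,\qquad T_I\le\alpha-3\lambda\le h\text{ on }Y_I.$$

If $\lambda=2^{-J}$, put $G_I=\min(T_I,\alpha+\lambda)$. Otherwise put $G_I=\min(T_I,\max_{I'}G_{I'})$, where $I'$ ranges over the halves of $I$ that contain a value of $h$. Let $G=G_{[0,1)}$.

By distributivity, the value of $G$ is the maximum of

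$$\min\big(T_{I_0},\dots,T_{I_J},\ \alpha_J+2^{-J}\big)\tag{5}$$

over all chains $I_0\supset\dots\supset I_J$ of such intervals, where $I_j=[\alpha_j,\alpha_j+2^{-j})$. Fix $v\in S$. The chain containing $h(v)$ shows that $G(v)\ge h(v)$.

For the upper bound, take any chain. If $h(v)\ge\alpha_J-2^{-J}$, the constant in (5) is at most $h(v)+2^{1-J}$. Otherwise let $j$ be least with $h(v)<\alpha_j-2^{-j}$. Then $j\ge1$, and

$$h(v)\ge\alpha_{j-1}-2^{1-j}\ge\alpha_j-3\cdot2^{-j}.$$

Hence $v\in Y_{I_j}$, and (5) is at most $h(v)$ at $v$.

Each $T_I$ occurs once in $G$. For each of the $J+1$ lengths, a point lies in one set $X_I$ and in at most two sets $Y_I$. There are at most $n$ further constant leaves. Summing the costs from Lemma 6 proves the bound. ∎

### 4.3 From One Level to Many

If we iterated Theorem 6 with a fixed $p$, a small $p$ would let some scales grow too quickly, and a large $p$ would allow too many leaves. We therefore increase $p$ as the room for rescaling runs out.

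*Proof (Theorem 5).* Put

$$D=2^{40},\qquad\Delta=\ln D,\qquad t_0=D^{-10\ell},\qquad J=\Big\lceil\log_2\frac{8(\ell+1)}{t_0c^\ell}\Big\rceil,\qquad N=DN_0,$$

with $N_0$ as in Theorem 6. Then $J=O_c(\ell)$ and $N=O_c(\ell\,n\ln n)$.

For $0\le j\le\ell$, call a scale $t$ *admissible at level $j$* if $t\ge t_0$ and its *slack*

$$\sigma=\ln(1/t)-4\Delta j$$

is at least $6\Delta$. An admissible scale has $t\le1/8$ and $\sigma\le10\Delta\ell$.

*Claim.* If $t$ is admissible at level $j$ and $g\in\mathrm{Lip}_j$, then some $f\in\mathcal F_c$ satisfies

$$\|f-tg\|_\infty\le(j+1)2^{2-J},\qquad|f|\le L(j,\sigma):=10n^2(10N)^j\Big(\frac{10\Delta\ell}{\sigma}\Big)^{\ln N}.$$

We argue by induction on $j$. For $j=0$ the function $g$ is constant, and an expression $\mathbf 0\oplus q$ suffices. Let $j\ge1$.

*Interpolation.* Take $d=\rho_1$, so that $d(u,v)=\max_a(1-c)|r_a(u)-r_a(v)|$. Take the tests

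$$(\psi,\phi)=\big((1-c)r_a,\ 8t\,cP_ag'\big),\qquad a\in A,\ g'\in\mathrm{Lip}_{j-1}.$$

For an optimal action, one of the two summands defining $\rho_j(u,v)$ is at least half of the total. Since $8t\le1$, the function $h=tg$ satisfies the hypothesis of Theorem 6.

Set $p=2\ln N/\sigma$, and apply that theorem with exponent $\max(p,1)$. Let $s_1,s_2,\dots$ be the weights of the leaves of the resulting term $G$, and put $y_i=\ln(8s_i/D)$. Then

$$\sum_ie^{py_i}\le N.\tag{6}$$

For $p\ge1$ this follows directly from the cost bound. For $p<1$ it follows from $e^{py_i}\le s_i^p\le s_i$ and the bound on the $1$-cost. From (6) and $s_i\ge1$ we get $-\Delta\le y_i\le\sigma/2$.

*The new scales.* Give leaf $i$ the scale $t_i=8ts_i\ge t_0$. Its slack at level $j-1$ is

$$\sigma_i=\sigma+3\Delta-y_i\ge\sigma/2+3\Delta\ge6\Delta.$$

So $t_i$ is admissible at level $j-1$.

We next check that $\ln(\sigma/\sigma_i)\le2y_i/\sigma$. If $y_i\ge0$, use $\sigma_i\ge\sigma-y_i$ and the inequality $-\ln(1-z)\le2z$ on $[0,\frac12]$. If $y_i<0$, use $\sigma_i\ge\sigma+4|y_i|$ and the inequality $\ln(1+z)\ge z/2$ on $[0,1]$. Together with (6), this gives

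$$\sum_i(\sigma/\sigma_i)^{\ln N}\le N.\tag{7}$$

*The expression.* A test leaf of $G$ has the form

$$q\pm\big((1-c)r_a+cP_a(t_ig')\big).$$

Replace it by $q\pm\langle a\rangle f_i$, where $f_i$ is given by the induction hypothesis for $t_ig'$.

A free leaf may be truncated to $[0,1]$ without changing $[G]$. By Lemma 2, applied with the functions $\langle a\rangle\mathbf 0=(1-c)r_a$, and by Lemma 1, its truncation is a uniform limit of expressions of length at most $10n^2\le L(j-1,\sigma_i)$. Replace it by such an expression with error at most $2^{-J}$.

These replacements change $[G]$ by at most $j\,2^{2-J}$, and $[G]$ is within $2^{1-J}$ of $tg$. Apply Lemma 1 with error at most $2^{-J}$. The resulting expression $f$ meets the error bound. By (7),

$$|f|\le10\sum_iL(j-1,\sigma_i)\le L(j,\sigma).$$

This proves the claim.

The scale $t_0$ is admissible at level $\ell$, with slack $6\Delta\ell$. Apply the claim to $g=\rho_\ell(y,\cdot)$. Since $(10/6)^{\ln N}\le N$, we get $|f|\le(10N)^{\ell+3}$. By Theorem 1 and the choice of $J$,

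$$f(x)-f(y)\ge t_0\rho_\ell(x,y)-2(\ell+1)2^{2-J}\ge t_0\big(\rho(x,y)-2c^\ell\big).\qquad∎$$

### 4.4 The Two Exponents

Combining the bounds gives our main result.

**Theorem 7.** *Fix $c\in(0,1)$. Let $\varepsilon=\varepsilon(n)$ and $k=\ln(1/\varepsilon)/\ln(1/c)$, and suppose that $k/\log^*n\to\infty$ and $k=n^{o(1)}$. Then, as $n\to\infty$, the following hold.*

1. *If $\varepsilon^{1+o(1)}\le\eta\le\varepsilon/2$, then $\Lambda_c(n,\varepsilon,\eta)=n^{(2+o(1))k}$.*
2. *Uniformly in $\eta\in(0,\varepsilon)$, we have $\Lambda_c(n,\varepsilon,\eta)\ge\eta^2n^{(1-o(1))k}$.*
3. *For every constant $C>1+400/\log_2(1/c)$, we have $\Lambda_c(n,\varepsilon,\varepsilon^C)=n^{(1+o(1))k}$.*

*All the lower bounds hold for Markov chains with rewards in $\{0,1\}$, and for the number of modalities in an extended expression.*

*Proof.* For the upper bounds, let $\ell$ be least with $c^\ell\le\varepsilon/4$, so that $\ell=k+O_c(1)$. Proposition 1, applied to $\rho_\ell(y,\cdot)$, gives gap at least $\varepsilon/2$ in length $n^{(2+o(1))k}$. Theorem 5 gives length $n^{(1+o(1))k}$ and gap at least

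$$2^{-400\ell}\varepsilon/2=\Omega_c\big(\varepsilon^{1+400/\log_2(1/c)}\big).$$

Since $\varepsilon\to0$, this eventually exceeds $\varepsilon^C$.

For the lower bounds, note that $\delta$ is nonincreasing and that $\delta(n)=e^{-o(k)}$. Write

$$\vartheta(\tau)=\frac{\ln(1/c)}{\ln(1/(c\tau))},$$

which tends to $1$ as $\tau\to1$.

We prove part 2 first. Fix a prime $q$ and let $\tau=1-1/q$. Let $\ell$ be largest with $\delta(n)(c\tau)^\ell\ge\varepsilon$. Then $\ell=(\vartheta(\tau)-o(1))k$. In Theorem 3, take the largest dimension for which $(\ell+3)m\le n$. Consecutive values of $m$ differ by a factor of at most $q+1$, so $m=n^{1-o(1)}$. We have $\rho(x,y)\ge\varepsilon$, and a gap of $\eta$ requires

$$\#f\ge\frac{\eta^2}m\Big(\frac m{q+1}\Big)^\ell=\eta^2n^{(\vartheta(\tau)-o(1))k}.$$

As $q$ is arbitrary, part 2 follows. It also gives the lower bound in part 3, because $\varepsilon^{2C}=c^{2Ck}=n^{-o(k)}$.

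For part 1, fix $\kappa$ and apply Theorem 4 with

$$m=\Big\lfloor\frac n{2(k+3)\lceil\ln^4n\rceil}\Big\rfloor=n^{1-o(1)}.$$

Let $\ell$ be largest with $\delta(n)(c\tau_-)^\ell\ge\varepsilon$. Then $\ell\le k$, the chain has at most $n$ states, and $\rho(x,y)\ge\varepsilon$. Both $\tau_-$ and $\tau_+$ tend to $\tau=1-5\kappa/9$. Hence $\ell=(\vartheta(\tau)-o(1))k$, and the maximality of $\ell$ gives $(c\tau_+)^\ell\le\varepsilon e^{o(k)}$. Since $p=O_\kappa(\ln n)$, a gap of $\eta$ requires

$$\#f\ge\frac1{m^2}\Big(\frac{m^2}2\Big)^\ell\Big(\frac\eta{(c\tau_+)^\ell}\Big)^p\ge n^{(2\vartheta(\tau)-o(1))k}\,(\eta/\varepsilon)^p.\tag{8}$$

If $\eta\ge\varepsilon^{1+o(1)}$, the last factor is $n^{-o(k)}$. As $\kappa$ is arbitrary, part 1 follows. ∎

*Remark 2.* For $c\le1/2$, the threshold in part 3 has the right form. Take $\kappa=1/10$ and $\eta=\varepsilon^C$ in (8). The coefficient of $k$ in the exponent is then at least $1.84-375(C-1)\log_2(1/c)-o(1)$. This stays above $1.09-o(1)$ when $1<C\le1+1/(500\log_2(1/c))$. So the infimum of the constants $C$ for which part 3 holds is $1+\Theta(1/\log(1/c))$.

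The chains used for part 2, with $\varepsilon=1/n$, give the following.

**Corollary 1.** *Fix $c\in(0,1)$ and a polynomial $Q$. For all large $n$, some Markov chain with at most $n$ states has a pair at distance at least $1/n$ on which every extended expression with $\#f\le Q(n)$ has gap at most $n^{-\Omega_c(\log n)}$.*

## 5 Conclusions

In the range of Theorem 7, accurate witnesses need length $n^{(2+o(1))k}$ in the worst case. Allowing a sufficiently large polynomial loss in the gap halves the exponent, and no further polynomial loss reduces it.

This limits the sampling scheme in Proposition 2 of [5]. If the samples are expressions of polynomial length, the estimate can fall short by a superpolynomial factor, however many samples are drawn. Neither knowledge of the model nor additional nonexpansive connectives remove the obstruction. Our bounds do not limit samplers that generate expressions with shared subexpressions.

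### 5.1 Related Work

The lattice argument in Section 2.3 is that of van Breugel and Worrell [3], as adapted in Theorem 9 of [5]. The closest work on individual witnesses is by Rady and van Breugel [6], who compute formulas attaining the finite approximants of the distance on labelled Markov chains. Turkenburg et al. [7] obtain smaller formulas in many examples by recursing only on the relevant pairs of successors. Forster et al. [10] construct witnesses of polynomial size, with sharing, for threshold-based distances, a class that excludes the Kantorovich case. We know of no earlier superpolynomial lower bound on the length of approximate witnesses for the Kantorovich-based metric, and of no earlier general construction with nearly linear branching.

For two-valued modal logic, Figueira and Gorín [11] proved exponential lower bounds on tree size. Wißmann, Milius and Schröder [12] discuss the corresponding question for weighted systems. Those works concern exact distinguishability, whereas our bounds relate the length to the distance and the gap.

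Several of our tools have precedents. Lemma 4 is a formal complexity measure argument, in the tradition of Khrapchenko's bound and its spectral version by Koutsoupias [13]. Poincaré inequalities with large exponents are a standard source of nonembeddability results; see Matoušek [14]. The coding step in Lemma 3 is the usual way of packing a space of measures, as in Berger and Bochi [15].

Lemma 6 draws on the region growing of Awerbuch and Peleg [16], on Seymour's size-dependent stopping rule [17], and on Indyk's recursion with overlapping parts for the maximum norm [18]. What we add is the weighted cost, the shrinking shells whose steepness is charged to the core, and the changing moment in the proof of Theorem 5.

### 5.2 Future Work

The exponent of $\Lambda_c(n,\varepsilon,\varepsilon^C)$ is unknown for constants $C$ between $1$ and the threshold of Theorem 7. It may depend on the number of actions. The order of the threshold as $c\to1$ is also open, as is the sharp behaviour outside our range of $k$.

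Our lower bounds do not cover fixed-point operators, which can reuse one subexpression at many depths. It would be useful to know whether formulas of polynomial length with fixed points approximate the bisimulation metric within a constant factor.

## References

1. Larsen, K.G., Skou, A.: Bisimulation Through Probabilistic Testing. *Information and Computation* **94**(1) (1991) 1–28
2. Desharnais, J., Gupta, V., Jagadeesan, R., Panangaden, P.: Metrics for Labelled Markov Processes. *Theoretical Computer Science* **318**(3) (2004) 323–354
3. van Breugel, F., Worrell, J.: Towards Quantitative Verification of Probabilistic Transition Systems. In: ICALP (2001) 421–432
4. Ferns, N., Panangaden, P., Precup, D.: Bisimulation Metrics for Continuous Markov Decision Processes. *SIAM Journal on Computing* **40**(6) (2011) 1662–1714
5. Ferns, N., Precup, D., Knight, S.: Bisimulation for Markov Decision Processes Through Families of Functional Expressions. In: Horizons of the Mind. LNCS 8464, Springer (2014)
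6. Rady, A., van Breugel, F.: Explainability of Probabilistic Bisimilarity Distances for Labelled Markov Chains. In: FoSSaCS (2023)
7. Turkenburg, R., Beohar, H., van Breugel, F., Kupke, C., Rot, J.: Constructing Witnesses for Lower Bounds on Behavioural Distances. In: CSL (2026). Extended version: arXiv:2504.08639
8. Hoeffding, W.: Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association* **58** (1963) 13–30
9. Althöfer, I., Das, G., Dobkin, D., Joseph, D., Soares, J.: On Sparse Spanners of Weighted Graphs. *Discrete & Computational Geometry* **9** (1993) 81–100
10. Forster, J., Schröder, L., Wild, P., König, B., Nora, P.: Computing Distinguishing Formulae for Threshold-Based Behavioural Distances. arXiv:2602.12084 (2026)
11. Figueira, S., Gorín, D.: On the Size of Shortest Modal Descriptions. In: Advances in Modal Logic 8 (2010)
12. Wißmann, T., Milius, S., Schröder, L.: Quasilinear-time Computation of Generic Modal Witnesses for Behavioural Inequivalence. *Logical Methods in Computer Science* **18**(4) (2022)
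13. Koutsoupias, E.: Improvements on Khrapchenko's Theorem. *Theoretical Computer Science* **116** (1993) 399–403
14. Matoušek, J.: On Embedding Expanders into $\ell_p$ Spaces. *Israel Journal of Mathematics* **102** (1997) 189–197
15. Berger, P., Bochi, J.: On Emergence and Complexity of Ergodic Decompositions. *Advances in Mathematics* **390** (2021). arXiv:1901.03300
16. Awerbuch, B., Peleg, D.: Sparse Partitions. In: FOCS (1990) 503–513
17. Seymour, P.D.: Packing Directed Circuits Fractionally. *Combinatorica* **15** (1995) 281–288
18. Indyk, P.: On Approximate Nearest Neighbors under $\ell_\infty$ Norm. *Journal of Computer and System Sciences* **63** (2001) 627–638
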